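# The Highest Convergence Order of Transmetric Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Hovda (2016) introduced kernel density estimators based on transmetrics, which are distance functions whose ball volumes do not depend on the center. We ask how small the mean integrated squared error can be when the transmetric, the kernel and the bandwidth are all tailored to the density. For $C^2$ densities on $\mathbb R^m$ with a mild tail condition, and for balls that shrink to their centers, we find the exact asymptotic answer. It is $n^{-(m+4)/(2m+4)}$ times a constant determined by the Hessians at the nondegenerate local extrema, and it is attained with the Epanechnikov kernel.

When the global modes are nondegenerate, balls of arbitrary shape cannot improve this order. In particular, no transmetric attains the order $4/5$ for a normal density when $m\ge2$. For product densities with power-law modes we also find the best order with several transmetrics. Finally, transmetrics trained on an independent sample can attain the minimax order over Hölder classes of smoothness $s\ge2$ if and only if $s\le 2+m/2$.

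Keywords: kernel density estimation, transmetrics, convergence order, decreasing rearrangement, lower bounds

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^m$, consider the estimator

$$\hat f(x)=n^{-1}\sum_{i=1}^n K(d_t(x,X_i)), \tag{1}$$

where $K$ is nonnegative, decreasing and normalized so that $\int K(d_t(x,y))\,dy=1$. When $d_t$ is the Euclidean distance, this is the estimator of Rosenblatt (1956) and Epanechnikov (1969). Its mean integrated squared error (MISE) is of size $n^{-4/(4+m)}$ for smooth densities, and we say that its convergence order is $4/(4+m)$. Hovda (2014, 2016) allowed $d_t$ to be far more general.

**Definition 1.1** (Hovda, 2016). A transmetric is a function $d_t\ge0$ with $d_t(x,x)=0$, whose balls define a topology and have volumes that depend on the radius only. It has order $u$ if a ball of radius $\epsilon$ has volume $V_t\epsilon^u$.

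We assume throughout that $d_t$ is measurable and that the volumes are finite.

Hovda (2016, theorem 4.3) studied a transmetric whose balls follow the level sets of $f$, and obtained the order $4/5$ in every dimension. That calculation leaves out the bias in a fixed region around the mode. Since definition 1.1 places almost no restriction on the shapes of the balls, it is natural to ask what the best transmetric can achieve when the whole error is counted.

The answer is that constant ball volume costs nothing in bias, except near the extrema of $f$. Elsewhere a ball can be arranged so that $f$ averages exactly to $f(x)$ over it. Near a mode every ball of the given volume averages too low. The resulting order is

$$\alpha=\frac{m+4}{2m+4},$$

which exceeds $4/(4+m)$ and stays above $1/2$ in every dimension. We prove four results.

1. For $C^2$ densities with a tail condition, and for shrinking balls, the smallest MISE is $(C_mE(f)^{m/(2m+4)}+o(1))n^{-\alpha}$ whenever $E(f)<\infty$. Here $E(f)$ is the sum of $|\det D^2f|^{2/m}$ over the nondegenerate local extrema (theorem 4.1).
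2. For bounded densities with a power-law mode, and for products of them, we find the best order with no restriction on the balls (theorem 4.2).
3. On Hölder classes with $s\ge2$, the best order for transmetrics trained on an independent sample is $\min\{2s/(2s+m),\alpha\}$ (theorem 4.3).
4. For a bounded $C^1$ density, a transmetric estimator that integrates to one never has order above $4/5$ (theorem 4.4).

The transmetrics in the first two upper bounds depend on $f$ and $n$, so these bounds describe the limits of the method. The third result concerns estimators computed from data alone.

Several ideas have precedents. Terrell and Scott (1992) observed that the shape of a kernel can remove the leading bias where the Hessian is indefinite. Hazelton (1998) and Sain and Scott (2002) studied bandwidths that cancel the bias at a point. Abramson (1982), Samiuddin and El-Sayyad (1990) and Hall and Minnotte (2002) reduced bias by rescaling or moving the observations, without keeping ball volumes constant. Devroye and Penrod (1984) gave universal $L^1$ lower bounds for ordinary nonnegative kernels. Xu and Samworth (2019) obtained the order $4/5$ in squared Hellinger loss for log-concave densities with known homothetic level sets, using maximum likelihood. To our knowledge, the optimization over all transmetrics has not been considered.

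Section 2 defines the class of estimators, and section 3 constructs transmetrics from ranks. The main results are in section 4 and the proofs in section 5. Section 6 concludes. Table 1 lists the notation.

Table 1. List of important symbols

| Symbol | Explanation |
|---|---|
| $\lvert A\rvert$, $\omega$ | Volume of a set $A$, volume of the Euclidean unit ball |
| $\lVert g\rVert$, $g^*$ | $L^2$ norm and right-continuous decreasing rearrangement of $g$ |
| $k$, $\kappa$ | A weight and its profile |
| $Tf$, $S(k)$ | Mean and integrated second moment of $k(x,X_1)$ |
| $h$, $v$ | Bandwidth and volume of the smoothing balls |
| $c$, $C$ | Positive constants that do not depend on $n$ or $k$ |

## 2. Definition of the Class of Estimators

The lower bounds use only one property of (1).

**Definition 2.1.** A weight is a measurable function $k(x,y)\ge0$ such that all the functions $k(x,\cdot)$ have the same decreasing rearrangement $\kappa$, with $\int_0^\infty\kappa=1$. We call $\kappa$ the profile, and $\sup\{|x-y|:k(x,y)>0\}$ the range. The associated estimator is $\hat f(x)=n^{-1}\sum_i k(x,X_i)$.

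The superlevel sets of $K(d_t(x,\cdot))$ are balls, so (1) has this form. Products over blocks of coordinates and linear changes of variables preserve the property. Hence every estimator with finite ball volumes in Hovda (2016, definition 2.3) is given by a weight, for any tuple of transmetrics and any bandwidth matrix.

Write

$$Tf(x)=\int k(x,y)f(y)\,dy,\qquad S(k)=\iint k(x,y)^2f(y)\,dy\,dx .$$

Whenever $Tf\in L^2$,

$$\mathrm{MISE}=\|Tf-f\|^2+n^{-1}\big(S(k)-\|Tf\|^2\big). \tag{2}$$

The upper bounds use the Epanechnikov kernel $K(\epsilon)=\frac{m+2}{2\omega}(1-\epsilon^2)_+$. Let $\kappa_h$ be the profile of $h^{-m}K(|y|/h)$. It is supported on $[0,v]$, where $v=\omega h^m$, and $\kappa_h(0)=(m+2)/(2v)$. The density $h^{-m}K(|y|/h)$ has squared norm $R_0h^{-m}$ and second moment $\beta_0h^2$, where

$$R_0=\frac{2(m+2)}{\omega(m+4)},\qquad \beta_0=\frac m{m+4}.$$

**Definition 2.2.** A weight is regular if it equals $h^{-m}K(d_t(x,y)/h)$, where $d_t$ is a continuous transmetric of order $m$ with $V_t=\omega$, whose small balls are Euclidean.

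The balls of such a transmetric form a base for the usual topology. The next lemma lets us ignore regularity while constructing weights.

**Lemma 2.1.** *Let $k$ have profile $\kappa_h$ and range at most $\rho<\infty$. There are regular weights $k_i$, with profile $\kappa_h$ and range at most $\rho$, such that $\|T_if-Tf\|\to0$ and $S(k_i)\to S(k)$ for every density $f\in L^2$. The convergence is uniform over densities with a common compact support and bounded $L^2$ norm.*

## 3. Transmetrics Built from Ranks

Let $D$ be a cube of volume $\ell\ge2v$ and let $g\in L^2(D)$. By Ryff (1970), there is a measure-preserving map $\sigma:D\to[0,\ell]$ with $g=g^*\circ\sigma$ almost everywhere. We call $\sigma(x)$ the rank of $x$. For $\tau,t\in[0,\ell]$, put

$$w_\tau(t)=\kappa_h\big(|\{t'\in[0,\ell]:|t'-\tau|\le|t-\tau|\}|\big),\qquad G(\tau)=\int_0^\ell w_\tau g^* .$$

This is the volume transformation of Hovda (2016, theorem 2.2), applied to ranks. The function $w_\tau\circ\sigma$ has profile $\kappa_h$, and $w_\tau$ is supported on an interval of length $v$ that contains $\tau$. The function $G$ is continuous.

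Since $w_0(t)=\kappa_h(t)$ and $w_\ell(t)=\kappa_h(\ell-t)$, the Hardy–Littlewood inequality (Bennett and Sharpley, 1988, chapter 2) gives

$$G(\ell)=\min_w\int_D wg,\qquad G(0)=\max_w\int_D wg, \tag{3}$$

where $w$ runs over the functions on $D$ with profile $\kappa_h$.

Now let $g\in L^2(\mathbb R^m)$, and partition $\mathbb R^m$ into grid cubes of side $r\ge2h$. For $x$ in a cube $Q$, apply the construction to the concentric cube $D=3Q$. Let $\tau(x)$ be the smallest minimizer of $|G(\tau)-g(x)|$ among $\tau\in[0,\ell]$ with $|\tau-\sigma(x)|\le v$. Define

$$k_g(x,y)=w_{\tau(x)}(\sigma(y))1_{3Q}(y),\qquad e_g(x)=\operatorname{dist}\big(g(x),[G(\ell),G(0)]\big).$$

Then $k_g$ is a weight of range at most $2\sqrt m\,r$. Its balls are shells between level sets of $g$, cut off at $3Q$. We write $T_g$ for its operator.

**Lemma 3.1.** *Let $g\in L^2$ and let $f\in L^2$ be a density. With $C$ depending only on $m$:*

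1. *In each cube, $e_g$ vanishes outside a set of volume $2v$.*
2. *$\|T_gf-f\|\le\|e_f\|+C\|f-g\|$ and $S(k_g)\le Ch^{-m}$.*
3. *If $\nabla f$ is $\Lambda_Q$-Lipschitz on $3Q$, then $\int_Qe_f^2\le\omega\Lambda_Q^2h^{m+4}$.*

If the balls need not be small, a single large cube suffices.

**Lemma 3.2.** *Let $f$ be a bounded density, $0<\lambda\le2$ and $h,\eta>0$. There is a regular weight with profile $\kappa_h$ such that*

$$\|Tf-\min\{\lambda f,f^*(v)\}\|\le\eta\quad\text{and}\quad S(k)\le 6\kappa_h(0).$$

## 4. Discussion of the Mean Integrated Squared Error

### 4.1 Exact Asymptotics for Shrinking Balls

A sequence of weights is called local if its ranges tend to zero. For $f\in C^2$, define

$$E(f)=\sum_z|\det D^2f(z)|^{2/m}\in[0,\infty],$$

where $z$ runs over the critical points with a definite Hessian. We impose the tail condition

$$\int\sup_{|y-x|\le1}f(y)\,dx<\infty,\qquad \int\sup_{|y-x|\le1}|D^2f(y)|^2\,dx<\infty. \tag{4}$$

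It holds for compactly supported $C^2$ densities and for finite normal mixtures.

**Theorem 4.1.** *Let $f$ be a $C^2$ density satisfying (4), and put*

$$C_m=\frac{4(m+2)^2}{\omega(m+4)^2}\Big(\frac m{m+4}\Big)^{m/4}\Big(\frac\omega{m+2}\Big)^{m/(m+2)}.$$

*Every local sequence of weights satisfies*

$$\liminf_{n\to\infty}\ n^\alpha\,\mathrm{MISE}\ \ge\ C_m\,E(f)^{m/(2m+4)}.$$

*If $E(f)<\infty$, there is a local sequence of regular weights for which $n^\alpha\,\mathrm{MISE}$ converges to the right side.*

No assumption is made on the level sets, and degenerate critical points are allowed. The integral $\int(\Delta f)^2$ of the classical theory is replaced by a sum over modes and antimodes. Saddle points contribute nothing.

For the standard normal density, $E(f)=(2\pi)^{-m}$. The optimum is then about $0.310\,n^{-5/6}$ when $m=1$ and $0.116\,n^{-3/4}$ when $m=2$.

### 4.2 Arbitrary Balls and Tuples of Transmetrics

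The shells of Hovda (2014) do not shrink to points, so we now drop locality.

**Definition 4.1.** A bounded density $f$ with $M=\|f\|_\infty$ has mode exponent $\nu>0$ if $|\{f>M-\delta\}|\asymp\delta^\nu$ as $\delta\to0$.

A $C^2$ density that vanishes at infinity and has only nondegenerate global modes has exponent $m/2$. The generalized normal density proportional to $\exp(-\sum_i|x_i|^{p_i})$ has exponent $\sum_i1/p_i$.

**Theorem 4.2.** *Split the coordinates into $q\ge1$ blocks. Let $f(x)=\prod_jf_j(x_j)$, where $f_j$ is a bounded density with mode exponent $\nu_j$. Put $\nu=\sum_j\nu_j$ and $\nu_*=\max_j\nu_j$. Then*

$$\inf_k\ \mathrm{MISE}\ \asymp\ n^{-(2+\nu_*)/(2+\nu_*+\nu)},$$

*where the infimum is over all products $k=\prod_jk_j(x_j,y_j)$ of weights. Products of regular weights attain this order.*

For $q=1$ no product structure is assumed. The lower bound then covers every transmetric estimator, whatever its tuple and bandwidth matrix. The best order is $(2+\nu)/(2+2\nu)$, which reaches $4/5$ exactly when $\nu\le2/3$. For a normal density it equals $\alpha$, which is at most $3/4$ when $m\ge2$.

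The order $4/5$ in Hovda (2016, theorem 4.3) therefore cannot be extended to the full MISE of such a density, even with a different transmetric. The exponent $\alpha$ is already visible in equation (24) of that paper. For a normal density with $m\ge2$, keeping the original lower limit of the integral there gives a squared bias of size $v^{1+4/m}$ instead of $v^4$.

For a standard normal density and a tuple with diagonal bandwidth matrix, theorem 4.2 gives the order

$$\frac{m_*+4}{m+m_*+4},$$

where $m_*$ is the size of the largest block. The way the remaining coordinates are divided is irrelevant.

### 4.3 Trained Transmetrics

A trained estimator uses one sample of size $n$ to choose the weight, and an independent sample of size $n$ in definition 2.1. Let $\Sigma(s,L)$ be the class of densities supported in $[-1,1]^m$ whose Hölder norm of order $s$ on $\mathbb R^m$ is at most $L$. For large $L$, the minimax MISE over this class is of size $n^{-2s/(2s+m)}$, and a higher-order kernel estimator attains it (Ibragimov and Khas'minskii, 1983).

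**Theorem 4.3.** *Let $s\ge2$ and let $L$ be sufficiently large. The infimum over trained estimators satisfies*

$$\inf\ \sup_{f\in\Sigma(s,L)}\mathrm{MISE}\ \asymp\ n^{-\min\{2s/(2s+m),\ \alpha\}}.$$

*Regular weights attain this order, and they can be taken local when $s<2+m/2$. In particular, trained transmetrics can attain the minimax order if and only if $s\le2+m/2$.*

An ordinary nonnegative kernel cannot exploit more than two derivatives. A trained transmetric can exploit $2+m/2$ of them, with the same nonnegative kernel and with balls of constant volume.

### 4.4 Estimators that Integrate to One

The estimator (1) need not integrate to one. Requiring this brings back the order $4/5$ as a ceiling.

**Theorem 4.4.** *Let $f$ be a bounded $C^1$ density on $\mathbb R^m$. There is $c>0$ such that, for all large $n$, every weight with $\int k(x,y)\,dx=1$ for almost all $y$ has $\mathrm{MISE}\ge cn^{-4/5}$.*

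The exponent is sharp in every dimension. The map $\Theta(x)=\operatorname{sign}(x_1)\,\omega|x|^m/2$ carries Lebesgue measure on $\mathbb R^m$ to Lebesgue measure on $\mathbb R$. Take $d_t(x,y)=|\Theta(x)-\Theta(y)|$ and $f=\varphi\circ\Theta$, where $\varphi$ is the standard normal density. Then $f$ is smooth, and (1) is the ordinary univariate estimator of $\varphi$, evaluated at $\Theta(x)$.

## 5. Proofs

### Proof of Lemma 2.1

Let $W=[-i,i]^m$ and $\eta=i^{-m-1}$, and write $y=x+u$. Choose a polynomial $P(x,u)$ with

$$\int_W\int_{|u|\le\rho}\big(P(x,u)-k(x,x+u)\big)^2du\,dx<\eta.$$

After adding a small multiple of a high power of $u_1$, we may assume that $P(x,\cdot)$ is nonconstant for every $x$. For $x\notin W$, replace $x$ in $P$ by the nearest point of $W$. Then $|P|\le A$ for $|u|\le\rho$, for some constant $A$.

For small $\epsilon>0$ and $|u|\le\rho$, put

$$\psi(x,u)=\min\Big\{\max\big\{P(x,u),\,A+1-|u|/\epsilon\big\},\ -A-1+(\rho-|u|)/\epsilon\Big\}.$$

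For $|u|>\rho$, let $\psi$ be the last expression in the minimum. The function $\psi$ is continuous, and each $\psi(x,\cdot)$ has null level sets. On $|u|\le\rho$ it is bounded by $A+1$, and it equals $P$ outside a set whose volume is $O(\epsilon)$. So the displayed inequality holds with $\psi$ in place of $P$ when $\epsilon$ is small.

Define $d_t$ by

$$\omega\,d_t(x,x+u)^m=|\{u':\psi(x,u')>\psi(x,u)\}|.$$

Since the level sets are null, $d_t$ is continuous by dominated convergence, and its balls of radius $a$ have volume $\omega a^m$. It equals $|u|$ for $|u|\le\epsilon$ and for $|u|\ge\rho$, and lies between $\epsilon$ and $\rho$ otherwise. The weight $k_i=h^{-m}K(d_t/h)$ is therefore regular. Its range is at most $\rho$, because the assumption on $k$ forces $h\le\rho$.

Fix $x$ and work in $L^2$ of the ball $|u|\le\rho$. The functions $k_i$ and $k$ are equimeasurable, and $k_i$ is a nondecreasing function of $\psi$. By the Hardy–Littlewood inequality, $\|k_i-\psi\|\le\|k-\psi\|$. Hence $\int_W\int(k_i-k)^2\le4\eta$.

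By Cauchy–Schwarz, the norm of $T_if-Tf$ on $W$ is at most $2\eta^{1/2}\|f\|$. The contribution of $x\in W$ to $|S(k_i)-S(k)|$ is at most $4\kappa_h(0)\|f\|(\eta|W|)^{1/2}$. Both bounds tend to zero.

Outside $W$, both $Tf$ and $T_if$ are bounded by $\kappa_h(0)\,f*1_{\{|u|\le\rho\}}\in L^1\cap L^2$, and $\int k^2f\,dy\le\kappa_h(0)Tf$, with the same bound for $k_i$. These contributions tend to zero as well. Under a common compact support they vanish for large $i$. ∎

### Proof of Lemma 3.1

Let $t=\sigma(x)$. If $t\ge v$, then $w_{t-v}$ is supported in $[0,t]$, so $G(t-v)\ge g^*(t)$. Similarly, $G(t+v)\le g^*(t)$ if $t\le\ell-v$.

For $v\le t\le\ell-v$, continuity therefore gives $G(\tau(x))=g(x)$. For $t<v$ the search interval is $[0,t+v]$, so the smallest discrepancy is $(g(x)-G(0))_+$. The case $t>\ell-v$ is symmetric. Thus $|T_gg-g|=e_g$ almost everywhere, and part 1 follows.

If $x\in Q$ and $k_g(x,y)>0$, then $|\sigma(x)-\sigma(y)|\le2v$. Almost every $y$ lies in $3^m$ of the cubes $3Q$, so

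$$\int k_g(x,y)\,dx\le3^m\cdot4v\,\kappa_h(0)=2\cdot3^m(m+2).$$

Jensen's inequality now shows that $T_g$ is bounded on $L^2$ by a constant depending only on $m$. Also $S(k_g)\le\kappa_h(0)\int T_gf\le Ch^{-m}$, and

$$\|T_gf-f\|\le\|e_g\|+C\|f-g\|.$$

By (3), replacing $g$ by $f$ changes $G(0)$ and $G(\ell)$ by at most $(R_0h^{-m})^{1/2}\|f-g\|_{L^2(3Q)}$. So on $Q$,

$$e_g\le e_f+|f-g|+(R_0h^{-m})^{1/2}\|f-g\|_{L^2(3Q)}\,1_{\{e_g>0\}} .$$

Part 1 gives $\|e_g\|\le\|e_f\|+C\|f-g\|$, which proves part 2.

For $x\in Q$, the Euclidean weight $h^{-m}K(|\cdot-x|/h)$ is admissible in (3). It averages $f$ to within $\Lambda_Qh^2/2$ of $f(x)$. Hence $e_f\le\Lambda_Qh^2/2$ on $Q$, and part 3 follows from part 1. ∎

### Proof of Lemma 3.2

Put $u=\min\{\lambda f,f^*(v)\}$. Let $D$ be a large cube of volume $\ell$ centered at the origin, and let $g=f|_D$. For $x\in D$, use $w_\tau\circ\sigma$ with the smallest $\tau\in[0,\ell]$ that minimizes $|G(\tau)-u(x)|$. For $x\notin D$, use the Euclidean weight.

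We have $G(0)\ge g^*(v)$, and $g^*(v)$ increases to $f^*(v)$ as $D$ grows. Also $G(\ell)\le g^*(\ell-v)\le2/\ell$. Hence on $D$,

$$|Tf-u|\le(u-g^*(v))_++2/\ell,$$

and the norm of the right side on $D$ tends to zero. Outside $D$, both $u$ and $Tf$ are restrictions of fixed $L^2$ functions. So $\|Tf-u\|\to0$.

On $D$ we have $Tf\le u+2/\ell$. Thus $\int Tf\le2+2+1$ and $S(k)\le5\kappa_h(0)$. The weight has finite range, so lemma 2.1 completes the proof. ∎

### Proof of Theorem 4.1

At a critical point $z$ with definite Hessian, put $a_z=\frac12|\det D^2f(z)|^{1/m}$. There is a matrix $B$ with $|\det B|=1$ such that

$$|f(z+Bu)-f(z)|=(a_z+o(1))|u|^2\quad\text{as }u\to0. \tag{5}$$

We also use

$$\int(\beta-|u|^2)_+^2\,du=\frac{8\omega\,\beta^{2+m/2}}{(m+2)(m+4)}. \tag{6}$$

Put $b=2\omega\beta_0^{2+m/2}/((m+2)(m+4))$. Differentiation shows that, for $E>0$,

$$\min_{h>0}\Big\{bEh^{m+4}+\frac{R_0}{nh^m}\Big\}=C_mE^{m/(2m+4)}n^{-\alpha}. \tag{7}$$

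*Lower bound.* For a weight with profile $\kappa$, let $w$ be the radially decreasing density with the same profile. Put $\beta=\int|u|^2w(u)\,du$ and $R=\int\kappa^2$, and define $h$ by $\beta=\beta_0h^2$. Along a local sequence, $\beta\to0$.

By Cauchy–Schwarz and (6),

$$1-\beta_0\le\int w(u)(1-|u|^2/h^2)_+\,du\le\Big(\frac{8\omega Rh^m}{(m+2)(m+4)}\Big)^{1/2}.$$

Hence $R\ge R_0h^{-m}$, which is the inequality of Epanechnikov (1969). If $\rho$ is the range, then

$$S(k)\ge R\int\inf_{|y-x|\le\rho}f(y)\,dx=(1-o(1))R.$$

By (4), $\|Tf\|$ is bounded along the sequence.

Let $z$ be a local maximum with definite Hessian. For every $x$, rearrangement gives

$$\int k(x,y)|B^{-1}(y-z)|^2dy\ge\beta.$$

For $x=z+Bu$ with $|u|^2\le\beta$, the support of $k(x,\cdot)$ shrinks to $z$. So (5) gives, uniformly in such $u$,

$$f(x)-Tf(x)\ge a_z(\beta-|u|^2)-o(\beta).$$

By (6), these $x$ contribute at least $(1-o(1))\,b\,|\det D^2f(z)|^{2/m}h^{m+4}$ to the squared bias. Local minima are treated in the same way.

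For finitely many points $z$, these regions are eventually disjoint. If $E'$ is the corresponding partial sum of $E(f)$, then (2) gives

$$\mathrm{MISE}\ge(1-o(1))\Big(bE'h^{m+4}+\frac{R_0}{nh^m}\Big)-\frac Cn .$$

Apply (7) and let $E'$ increase to $E(f)$.

*Upper bound.* Fix $r$ with $2\sqrt m\,r\le1$, and use the weight $k_f$. We claim that

$$\limsup_{h\to0}\ h^{-m-4}\|e_f\|^2\le bE(f). \tag{8}$$

By (4), $\sum_Q\Lambda_Q^2<\infty$. By part 3 of lemma 3.1, it is enough to prove (8) on the closure $W$ of a finite union of cubes.

Fix a small $\epsilon>0$. Let $Z$ be the set of critical points in $W$ with a definite Hessian and $|\det D^2f|\ge\epsilon^m$. It is compact and discrete, hence finite. Note that $3Q$ contains the ball of radius $r$ about every point of $Q$. We bound $e_f$ near each point of $W$, for all small $h$.

(a) Let $z\in Z$ be a maximum. Choose an open neighborhood $U_z$ so small that (5) holds on it with relative error $\epsilon$. Shrink it further so that $f<\inf_{U_z}f$ on some fixed open set close to $z$. Then $G(\ell)\le f(x)$ for $x\in U_z$ and small $h$. Using $h^{-m}K(|B^{-1}(\cdot-z)|/h)$ in (3) gives $G(0)\ge f(z)-(1+\epsilon)a_z\beta_0h^2$. Therefore

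$$e_f(z+Bu)\le a_z\big((1+\epsilon)\beta_0h^2-(1-\epsilon)|u|^2\big)_+\quad\text{on }U_z.$$

The same bound holds at a minimum.

(b) Let $\nabla f(p)\ne0$. There are fixed open sets close to $p$ on which $f$ lies above, and below, all its values on a small neighborhood of $p$. By (3), $e_f=0$ on that neighborhood for small $h$.

(c) Let $p\in W\setminus Z$ be critical. There is a matrix $B$ with $|\det B|=1$ and $|\operatorname{tr}(B^TD^2f(p)B)|<m\epsilon$. For a definite Hessian, the matrix in (5) works. For an indefinite Hessian, rescale the eigendirections so that the trace vanishes. For a singular Hessian, stretch a null direction and contract the others.

Uniformly for $x$ near $p$, the function $h^{-m}K(|B^{-1}(\cdot-x)|/h)$ averages $f$ to

$$f(x)+\frac{\beta_0h^2}{2m}\operatorname{tr}(B^TD^2f(x)B)+o(h^2).$$

By (3), $e_f\le\epsilon h^2$ near $p$ for small $h$.

By compactness, (b) and (c) give $e_f\le\epsilon h^2$ on $W\setminus\bigcup_zU_z$ for small $h$. Part 1 of lemma 3.1 bounds the integral of $e_f^2$ over this set by $C_W\epsilon^2h^{m+4}$, where $C_W$ does not depend on $\epsilon$. By (a) and (6), the sets $U_z$ contribute at most $(1+O(\epsilon))\,bE(f)h^{m+4}$. Letting $\epsilon\to0$ proves (8).

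Finally, $S(k_f)\le R_0h^{-m}J(r)$, where

$$J(r)=\int\sup_{|y-x|\le2\sqrt m\,r}f(y)\,dx\to1\quad\text{as }r\to0$$

by (4). With $h=an^{-1/(2m+4)}$, we obtain

$$\limsup_{n\to\infty}n^\alpha\,\mathrm{MISE}\le bE(f)a^{m+4}+R_0J(r)a^{-m}.$$

Choose $a$ according to (7), or let $a$ grow slowly if $E(f)=0$. Let $r\to0$ slowly by a diagonal argument. Lemma 2.1 replaces each weight by a regular one. ∎

### A Lower Bound for the Variance

**Lemma 5.1.** *Let $f$ be a bounded density and $0<\theta\le1$. There are $\eta_0,c,C>0$ with the following property. If $\|Tf-f\|\le\eta_0$, and each $k(x,\cdot)$ gives mass at least $\theta$ to some set of volume at most $v$, then*

$$\int\operatorname{Var}\hat f(x)\,dx\ge(c/v-C)/n.$$

*Proof.* Let $M=\|f\|_\infty$. The set $U=\{f>(1-\theta/4)M\}$ has finite positive volume. If $\eta_0$ is small, then $Tf\ge(1-\theta/2)M$ on a subset of $U$ of volume $|U|/2$.

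For $x$ in this subset, let $A$ be the set given by the hypothesis. Then

$$\int_Ak(x,y)f(y)\,dy\ge Tf(x)-(1-\theta)M\ge\theta M/2.$$

Since $\int_Af\le Mv$, Cauchy–Schwarz gives $\int k(x,y)^2f(y)\,dy\ge\theta^2M/(4v)$. Subtract $Tf(x)^2\le M^2$ and integrate over the subset. ∎

### Proof of Theorem 4.2

Put $M_j=\|f_j\|_\infty$. Definition 4.1 implies that $M_j-f_j^*(t)\asymp t^{1/\nu_j}$ as $t\to0$.

*Lower bound.* Let $\eta=\|Tf-f\|$. We may assume that $\eta$ is below any fixed positive constant, since otherwise the bound is trivial. Let $\kappa_j$ be the profile of $k_j$, define $v_j$ by $\int_0^{v_j}\kappa_j=1/2$, and put

$$u_j=T_jf_j,\qquad \delta=\max_j\min\{1,v_j\}^{1/\nu_j}.$$

Rearrangement gives $\sup u_j\le\int\kappa_jf_j^*\le(M_j+f_j^*(v_j))/2$. Hence

$$\prod_j\sup u_j\le(1-c\delta)\prod_jM_j. \tag{9}$$

Let $\lambda_j=\prod_{i\ne j}\langle u_i,f_i\rangle/\|f_i\|^2$. Integrating $Tf-f$ against $\prod_{i\ne j}f_i$ over the other blocks shows that $\|\lambda_ju_j-f_j\|\le C\eta$. Moreover,

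$$\prod_j\lambda_j=\big(\langle Tf,f\rangle/\|f\|^2\big)^{q-1}\le1+C\eta.$$

Suppose that $\lambda_j\sup u_j=M_j-\xi$ with $\xi>0$. Integration over $\{f_j>M_j-\xi/2\}$ gives $\xi^{2+\nu_j}\le C\eta^2$. In all cases, therefore,

$$\lambda_j\sup u_j\ge M_j\big(1-C\eta^{2/(2+\nu_*)}\big).$$

Multiplying over $j$ and comparing with (9) yields $\eta^2\ge c\delta^{2+\nu_*}$.

Since $\eta$ is small, $\delta<1$, and so $v_j\le\delta^{\nu_j}$ for all $j$. Each $k(x,\cdot)$ then gives mass $2^{-q}$ to a product set of volume at most $\delta^\nu$. By lemma 5.1,

$$\mathrm{MISE}\ge c\delta^{2+\nu_*}+\frac c{n\delta^\nu}-\frac Cn .$$

Minimizing over $\delta$ proves the lower bound for large $n$.

*Upper bound.* Number the blocks so that $\nu_1=\nu_*$. For small $\delta$, use the volumes $v_j=\delta^{\nu_j}$, and choose $A$ such that $f_j^*(v_j)\ge(1-A\delta)M_j$ for all $j$. Put

$$\lambda_1=(1-A\delta)^{1-q},\qquad \lambda_j=1-A\delta\quad(j\ge2),$$

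so that $\prod_j\lambda_j=1$.

Apply lemma 3.2 in each block. For $j\ge2$ the target function is exactly $\lambda_jf_j$. For $j=1$ it differs from $\lambda_1f_1$ by at most $C\delta$, on a set of volume at most $C\delta^{\nu_*}$. With a sufficiently accurate approximation in lemma 3.2, the product weight satisfies

$$\|Tf-f\|^2\le C\delta^{2+\nu_*},\qquad S(k)\le C\delta^{-\nu}.$$

Take $\delta=n^{-1/(2+\nu_*+\nu)}$. ∎

### Proof of Theorem 4.3

For large $L$, the class contains a smooth density with a single nondegenerate global mode. Condition on the training sample and apply theorem 4.2 with $q=1$. This gives the lower bound $cn^{-\alpha}$. The bound $cn^{-2s/(2s+m)}$ holds for all estimators.

For the upper bound, compute from the training sample a pilot estimate $g$ with

$$\mathbb E\|g-f\|^2\le Cn^{-2s/(2s+m)}$$

uniformly over the class. Round $g$, to within $1/n$ in norm, to an element of a fixed countable dense subset of $L^2$. This makes all later choices measurable. Put

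$$s'=\min\{s,2+m/2\},\qquad h=n^{-1/(2s'+m)},\qquad r=2h^{(m+4-2s')/m}.$$

Then $2h\le r\le2$, and $r\to0$ when $s<2+m/2$.

At most $Cr^{-m}$ cubes $3Q$ meet the support of $f$, and $\nabla f$ is Lipschitz uniformly over the class. Part 3 of lemma 3.1 gives

$$\|e_f\|^2\le Cr^{-m}h^{m+4}\le Ch^{2s'}.$$

By part 2, the weight $k_g$ satisfies

$$\mathrm{MISE}\le C\Big(h^{2s'}+\mathbb E\|g-f\|^2+\frac1{nh^m}\Big)\le Cn^{-2s'/(2s'+m)}.$$

The uniform statement in lemma 2.1 replaces $k_g$ by a regular weight, chosen without knowledge of $f$, at an additional cost of at most $1/n$. ∎

### Proof of Theorem 4.4

There is a point where $f>0$ and $\nabla f\ne0$. Near this point, the preimage under $f$ of a null set of levels is null. The monotone function $t\mapsto|\{f>t\}|$ is differentiable at almost every $t>0$. Hence there are a set $U$ of positive volume and a constant $A$ such that

$$|\{y:|f(y)-f(x)|\le\delta\}|\le A\delta\qquad\text{for }x\in U,\ \delta\le1/A.$$

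Define $v$ by $\int_0^v\kappa=1/2$, and put $\delta=\min\{1,v\}/A$. For $x\in U$, at least half of the mass of $k(x,\cdot)$ lies where $|f(y)-f(x)|>\delta$. Since $k$ integrates to one in each variable,

$$\tfrac12|U|\delta^2\le\iint k(x,y)\big(f(x)-f(y)\big)^2dy\,dx=2\langle f,f-Tf\rangle\le2\|f\|\,\|Tf-f\|.$$

The squared bias is therefore at least $c\min\{1,v\}^4$. If the bias exceeds a small fixed constant, there is nothing more to prove. Otherwise $v<1$, and lemma 5.1 gives

$$\mathrm{MISE}\ge cv^4+\frac c{nv}-\frac Cn .$$

Minimizing over $v$ completes the proof. ∎

## 6. Conclusion

The accuracy that transmetric estimators can reach is governed by the extrema of the density. For $C^2$ densities satisfying (4) and for shrinking balls, the optimal error is given by a sum over the nondegenerate local extrema. With nondegenerate global modes, the order $(m+4)/(2m+4)$ cannot be improved by any choice of balls. It is attainable from data on Hölder classes with at least $2+m/2$ derivatives.

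The trained estimator constructed here matches the order of its pilot up to that smoothness, but does not improve on it. The lower bound for trained estimators requires an independent training sample. We have not determined the exact constant for balls that do not shrink, or the best order for tuples of transmetrics when the density is not a product.
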